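\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\ds}{\,\mathrm{d}s}
\newcommand{\Pb}{\textup{(P)}}
\newcommand{\PbT}{\textup{(P$_T$)}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cL}{\mathcal{L}}

\title{Bounded Variation versus Concentration of Optimal Controls for Infinite-Horizon Parabolic Problems with $L^2$-Ball Constraints and No Tikhonov Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study infinite-horizon tracking problems for semilinear parabolic equations with Neumann boundary conditions, no Tikhonov term, and the constraint $\|u(t)\|_{L^2(\omega)}\le\gamma(t)$. The domain $\Omega\subset\mathbb R^n$, $n\le3$, and the coefficients are smooth, the nonlinearity is monotone and of class $C^4$, and the data are regular, compatible with the boundary condition, and summable in time. If $\omega=\Omega$, we prove that every stationary control has finite total variation on the whole time axis as a function with values in $L^2(\Omega)$. The bound also holds, uniformly, for finite horizons. Neither a second-order condition nor an assumption on the switching structure is needed. It follows that the $L^2$-distance between finite- and infinite-horizon controls is bounded by a multiple of the cube root of the distance between their states, and this exponent is optimal. If $\omega$ is a proper Lipschitz open subset of $\Omega$, the regularity result fails even for the linear equation. There are data in the same class whose optimal control concentrates at $\partial\omega$ in finite time and has no fractional Sobolev regularity in time.
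\end{abstract}

\noindent\textbf{Key words.} semilinear parabolic equation, infinite horizon, regularity of optimal controls, bounded variation, singular arcs, error estimates.

\smallskip
\noindent\textbf{MSC codes.} 35K58, 49K20, 49N60.

\section{Introduction}\label{S1}

This paper is concerned with the regularity of the optimal controls of a semilinear parabolic tracking problem on an infinite time horizon. At each time the control is confined to a ball of $L^2(\omega)$, and the cost contains no Tikhonov term. Casas and Jork \cite{CJ} proved sufficient second-order conditions for this problem and estimated the error in the states caused by truncating the horizon. For the controls they obtained weak$^*$ convergence. We ask whether the optimal controls have any regularity beyond the bound imposed by the constraint.

Constraints of this type were studied for Navier--Stokes flows in \cite{GM} and for infinite-horizon parabolic problems in \cite{CK22,CK23}. Recent work on infinite horizons treats discount factors \cite{CK26} and mixed constraints \cite{Kh}. If the cost contains a Tikhonov term with weight $\nu>0$, an optimal control is given in terms of its adjoint state by
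\[
\bar u(t)=-\frac{\bar\varphi(t)|_\omega}{\max\{\nu,\|\bar\varphi(t)\|_{L^2(\omega)}/\gamma(t)\}},
\]
and so it inherits regularity from $\bar\varphi$. For $\nu=0$ this formula is singular at the zeros of $\bar\varphi(t)|_\omega$, which may fill intervals (singular arcs). Near these zeros the control could switch infinitely often, turn through an infinite angle, or concentrate in space. Without a Tikhonov term, second-order conditions give growth in the state \cite{CJ,Kh}, and estimates for the controls are usually derived from an additional growth assumption of bang-bang type; see \cite{DJV}.

For ordinary differential equations, optimal controls of infinite variation are the subject of the theory of chattering \cite{ZB}. In \cite{CGPT} chattering is removed by adding the total variation to the cost. For controls with values in a Euclidean ball, Agrachev and Biolo \cite{AB} describe the switchings of time-optimal controls under a nondegeneracy condition. The equation $\Delta\varphi=\varphi/|\varphi|$ for vector-valued $\varphi$, a forced one-dimensional version of which appears below, is studied in \cite{ASUW}. For scalar obstacle problems, estimates of the variation of the multiplier go back to Brezis and Kinderlehrer \cite{BK}. We know of no earlier bound for the variation of ball-valued optimal controls that allows arbitrary singular arcs.

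The paper has three results, all under the regularity assumptions of Section \ref{S2}. First, if $\omega=\Omega$, all stationary controls are bounded in $BV(0,T;L^2(\Omega))\cap L^1(0,T;H^1(\Omega))$, uniformly for $1\le T\le\infty$ (Theorem \ref{T:BV}). Second, for every Lipschitz open set $\omega\subsetneq\Omega$ and the linear equation, there are data whose optimal control has neither of these two regularity properties (Theorem \ref{T:conc}). Third, for $\omega=\Omega$ we convert every $L^2$-error estimate for the finite-horizon states into one for the controls (Theorem \ref{T:rate}). Box constraints, which are also considered in \cite{CJ}, are not treated here.

The first result rests on a dimension-free estimate for a second-order differential inclusion. To prove it, we bound the number of times that the control crosses a hyperplane and then average over all hyperplanes. This use of Crofton's formula is classical \cite{Mi}, and its combination with variation-diminishing properties is familiar from geometric design \cite{Go}.

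Section \ref{S2} contains the assumptions and the optimality system. Section \ref{S3} proves the regularity theorem and constructs the counterexample. Section \ref{S4} deals with finite-horizon approximations. The parabolic estimates are proved in Appendix \ref{SA}.

Let us now formulate the problem. For $0<T\le\infty$ we put $Q_T=\Omega\times(0,T)$ and consider
\[
\PbT\qquad\min_{u\in U_T}\ \frac12\int_{Q_T}(y_u-y_d)^2\dx\dt,
\]
where
\[
U_T=\{u\in L^2(\omega\times(0,T)):\|u(t)\|_{L^2(\omega)}\le\gamma(t)\text{ for a.a. }t\in(0,T)\}
\]
and $y_u$ solves
\begin{equation}\label{E:state}
\left\{\begin{array}{l}
y'+Ay+f(y)=g+u\chi_\omega\ \text{ in }Q_T,\\[2pt]
\partial_{n_A}y=0\ \text{ on }\partial\Omega\times(0,T),\quad y(0)=y_0\ \text{ in }\Omega.
\end{array}\right.
\end{equation}
Here $\omega\subset\Omega$ is open and nonempty, and a prime on a function of $t$ denotes its time derivative. For $T=\infty$ we write \Pb.

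\section{Assumptions and preliminary results}\label{S2}

The two assumptions of this section are in force throughout the paper.

\begin{assumption}\label{A1}
The set $\Omega\subset\mathbb R^n$, $1\le n\le3$, is a bounded domain with $C^\infty$ boundary, and
\[
Ay=-\sum_{i,j=1}^n\partial_{x_j}(a_{ij}\partial_{x_i}y)+a_0y,\qquad a_{ij}=a_{ji},\ a_0\in C^\infty(\bar\Omega).
\]
The matrix $(a_{ij})$ is uniformly positive definite, $a_0\ge0$, and $a_0\not\equiv0$. The function $f\in C^4(\mathbb R)$ satisfies $f(0)=0$ and $f'\ge0$.
\end{assumption}

We write $H=L^2(\Omega)$, with norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$. With the Neumann condition, $A$ is self-adjoint in $H$ and has an orthonormal basis of eigenfunctions $e_i$ with eigenvalues $0<\lambda_1\le\lambda_2\le\dots$. For $s\ge0$ let $X_s=D(A^{s/2})$, with norm $\|A^{s/2}\cdot\|$. Then $X_s\subset H^s(\Omega)$, with equality for $s\le1$, and
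\begin{equation}\label{E:interp}
\|v\|_{X_{\vartheta s}}\le\|v\|^{1-\vartheta}\|v\|_{X_s}^{\vartheta}\qquad(0\le\vartheta\le1).
\end{equation}
Since $n\le3$, the space $X_2=\{v\in H^2(\Omega):\partial_{n_A}v=0\}$ is an algebra. It contains the constants and is embedded in $W^{1,6}(\Omega)\subset L^\infty(\Omega)$. The inequality $\|\nabla v\|_{L^4}^2\le C\|v\|_{L^\infty}\|v\|_{H^2}$ gives, for $h\in C^2(\mathbb R)$,
\begin{equation}\label{E:comp}
\|h(v)-h(0)\|_{X_2}\le C(h,\|v\|_{L^\infty})\|v\|_{X_2}\qquad\forall v\in X_2.
\end{equation}

For an interval $I$, a Banach space $X$, and $1\le p\le\infty$, let $\cL^p(I;X)$ be the space of measurable functions with finite norm
\[
\|v\|_{\cL^p(I;X)}=\sum_{j\in\mathbb Z}\|v\|_{L^p(I\cap(j,j+1);X)}.
\]
It is contained in $L^1(I;X)\cap L^p(I;X)$.

\begin{assumption}\label{A2}
We have $y_0\in X_4$, $\gamma>0$ on $[0,\infty)$, and, with $I=(0,\infty)$,
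\[
\gamma,\gamma'\in\cL^\infty(I;\mathbb R),\quad y_d\in\cL^\infty(I;X_4),\quad g,y_d'\in\cL^\infty(I;X_2),\quad g',y_d''\in\cL^\infty(I;H).
\]
\end{assumption}

For instance, $\gamma(t)=(1+t)^{-\alpha}$ is allowed for every $\alpha>1$. These hypotheses imply those of \cite{CJ}. By \cite[Theorem 2.5]{CJ}, equation \eqref{E:state} has a unique bounded weak solution, and
\begin{equation}\label{E:bound}
\|y_u\|_{L^\infty(Q_T)}\le M_{ad}\qquad\forall u\in U_T,
\end{equation}
with $M_{ad}$ independent of $T$. For finite $T$ one extends $u$ by zero.

For a function $v$ defined on a set $E\subset\mathbb R$ we put
\[
V(v;E)=\sup\Big\{\sum_{l=1}^m\|v(s_l)-v(s_{l-1})\|:s_0<\dots<s_m\text{ in }E\Big\}.
\]
The variation $\Var(v;K)$ on an interval $K$ is the infimum of $V(v;E)$ over the sets $E\subset K$ of full measure.

\subsection{First-order necessary optimality conditions}

\begin{definition}
A control $u\in U_T$ with state $y$ is \emph{stationary} for \PbT{} if the solution of
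\begin{equation}\label{E:adj}
-\varphi'+A\varphi+f'(y)\varphi=y-y_d\ \text{ in }Q_T,\qquad\partial_{n_A}\varphi=0,\qquad\lim_{t\to T}\|\varphi(t)\|=0,
\end{equation}
satisfies
\begin{equation}\label{E:feedback}
u(t)=-\gamma(t)\frac{\varphi(t)|_\omega}{\|\varphi(t)\|_{L^2(\omega)}}\quad\text{for a.a. $t$ such that }\varphi(t)|_\omega\ne0.
\end{equation}
\end{definition}

Problem \PbT{} has a solution, and every local solution is stationary. For $T=\infty$ see \cite[Section 2.1]{CJ}; the argument for finite $T$ is the same. If $f=0$, the cost is strictly convex, so a stationary control is the unique solution.

\section{Regularity of the optimal controls}\label{S3}

We first prove an estimate in an abstract Hilbert space. Then we treat the cases $\omega=\Omega$ and $\omega\ne\Omega$.

\subsection{A second-order differential inclusion}

In this subsection $H$ is any real separable Hilbert space and $K_0$ is a compact interval.

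\begin{theorem}\label{T:ODE}
Let $\gamma\in W^{1,1}(K_0)$ be positive and let $F\in H^1(K_0;H)$. Suppose that $\varphi\in W^{2,1}(K_0;H)$ and $u:K_0\to H$ satisfy almost everywhere
\begin{equation}\label{E:incl}
\varphi''+u=F,\qquad\|u\|\le\gamma,\qquad u=-\gamma\frac{\varphi}{\|\varphi\|}\ \text{ where }\varphi\ne0.
\end{equation}
Then, with an absolute constant $C_0$,
\begin{equation}\label{E:ODE}
\Var(u;K_0)\le C_0\Big(\|\gamma\|_{L^\infty(K_0)}+\|\gamma'\|_{L^1(K_0)}+|K_0|^{1/2}\|F'\|_{L^2(K_0;H)}\Big).
\end{equation}
\end{theorem}

With $F=y_d'$, system \eqref{E:incl} is satisfied by the solutions of the problem of tracking a curve $y_d$ subject to $y'=u$ and $\|u\|\le\gamma$.

We fix some notation. Let $r=\|\varphi\|$, $O=\{t\in K_0:r(t)>0\}$, and $Z=K_0\setminus O$. Since $\varphi''=0$ almost everywhere on $Z$, we may take $u=-\gamma\varphi/r$ at every point of $O$ and $u=F$ at every point of $Z$. On $O$ the function $\varphi$ is of class $C^2$, and with $\theta=\|(\varphi/r)'\|$ we have
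\begin{equation}\label{E:radial}
r''=r\theta^2+\frac{(\varphi'',\varphi)}{r}\ge r\theta^2+\gamma-\|F\|\quad\text{on }O.
\end{equation}
If $v$ has no zeros on $E$, we define $\Theta(v;E)$ like $V(v;E)$, with the angle $\angle(v(s_{l-1}),v(s_l))\in[0,\pi]$ in place of the distance. Then
\begin{equation}\label{E:polar}
V(v;E)\le V(\|v\|;E)+\Theta(v;E)\sup_E\|v\|.
\end{equation}
If, in addition, $E$ is an interval on which $v$ is locally absolutely continuous, then
\begin{equation}\label{E:length}
\Theta(v;E)=\int_E\Big\|\Big(\frac{v}{\|v\|}\Big)'\Big\|\dt\le\int_E\frac{\|v'\|}{\|v\|}\dt.
\end{equation}

The first lemma says that $u$ turns through at most one revolution more than $F$ does.

\begin{lemma}\label{L:Crofton}
If $F$ has no zeros on a compact interval $K\subset K_0$, then $\Theta(u;K)\le\Theta(F;K)+2\pi$.
\end{lemma}

\begin{proof}
The function $u$ has no zeros on $K$. Fix $s_0<\dots<s_m$ in $K$, and let $\xi\in H$ satisfy $(\xi,u(s_l))\ne0$ for all $l$. Let $\nu=\nu(\xi)$ be the number of sign changes of the sequence $(\xi,u(s_l))$. Let $\nu_F(\xi)\le\infty$ be the number of sign changes of the continuous function $(\xi,F(\cdot))$ on $K$. We claim that
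\begin{equation}\label{E:signs}
\nu(\xi)\le\nu_F(\xi)+2.
\end{equation}

Among the points $s_l$ choose $\sigma_0<\dots<\sigma_\nu$ at which $(\xi,u)$ has alternating signs. Put $p=-(\xi,\varphi)$. This function vanishes on $Z$, and $(\xi,u)=\gamma p/r$ on $O$. Let $0<l<\nu$ and suppose that $(\xi,u(\sigma_l))>0$; the other sign is treated symmetrically.

If $\sigma_l\in Z$, set $K_l=\{\sigma_l\}$ and $\tau_l=\sigma_l$. Then $(\xi,F(\tau_l))>0$.

If $\sigma_l\in O$, then $p(\sigma_l)>0\ge p(\sigma_{l\pm1})$. Hence $p$ vanishes at both ends of the component $K_l$ of $\{p>0\}$ that contains $\sigma_l$. At a maximum point $\tau_l$ of $p$ in $K_l$ we have
\[
0\ge p''(\tau_l)=(\xi,u(\tau_l))-(\xi,F(\tau_l))\quad\text{and}\quad(\xi,u(\tau_l))>0.
\]
So again $(\xi,F(\tau_l))>0$.

Consecutive sets $K_l$ are disjoint intervals, and $\sigma_l,\tau_l\in K_l$. Therefore $\tau_1<\dots<\tau_{\nu-1}$. The signs of $(\xi,F)$ alternate at these points, which proves \eqref{E:signs}.

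Let $P$ be an orthogonal projection of finite rank such that $PF\ne0$ on $K$ and $Pu(s_l)\ne0$ for all $l$. Let $\xi$ be a standard Gaussian vector in $PH$. For nonzero $v,w\in PH$, the probability that $(\xi,v)(\xi,w)<0$ is $\angle(v,w)/\pi$. Almost surely, $\nu_F(\xi)$ is the increasing limit of the numbers of sign changes along the dyadic partitions of $K$. Its expectation is thus at most $\Theta(PF;K)/\pi$. Taking expectations in \eqref{E:signs} gives
\[
\sum_{l=1}^m\angle(Pu(s_{l-1}),Pu(s_l))\le\Theta(PF;K)+2\pi.
\]
Now let $P$ increase to the identity. Then $PF\to F$ uniformly on $K$, and $\Theta(PF;K)\to\Theta(F;K)$ by \eqref{E:length} and dominated convergence.
\end{proof}

This lemma gives no information near the zeros of $F$. There we use the convexity of $r$.

\begin{lemma}\label{L:small}
If $\gamma-\|F\|\ge c>0$ on a compact interval $K\subset K_0$, then $Z\cap K$ is empty or a closed interval, possibly a point, and
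\[
\int_{O\cap K}\theta\dt\le24+\frac{72}{c}|K|^{1/2}\|F'\|_{L^2(K;H)}.
\]
\end{lemma}

\begin{proof}
By \eqref{E:radial} we have $r''\ge r\theta^2+c$ on $O\cap K$. Hence $r$ has no positive maximum between two zeros, which gives the first assertion.

Let $t_0$ be the last minimum point of $r$ in $K$, and let $b=\max K$. We estimate the integral over $(t_0,b)$. The part to the left of the first minimum point is handled by reversing time, and these two parts cover $O\cap K$ up to finitely many points. We may assume $t_0=0<b$. On $(0,b]$ we have $r'\ge0$ and $r(t)\ge ct^2/2$. Put
\[
W(t)=\int_0^t\|F'\|\ds,\qquad\beta(t)=\frac{6W(t)}{ct}.
\]
Since $W(t)\le t^{1/2}\|F'\|_{L^2(K;H)}$, we have
\begin{equation}\label{E:beta}
\int_0^b\beta\dt\le\frac{12}{c}|K|^{1/2}\|F'\|_{L^2(K;H)}.
\end{equation}

Let $\tau$ be the first point of $[0,b]$ with $W(\tau)\ge\|F(0)\|/2$, or $\tau=b$ if there is none. If $\tau>0$, then $\|F\|\ge\|F(0)\|/2>0$ on $[0,\tau]$, and $\Theta(F;[0,\tau])\le1$ by \eqref{E:length}. Lemma \ref{L:Crofton} yields
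\[
\int_0^\tau\theta\dt\le2\pi+1.
\]

For $\tau<t\le b$ we have $\|F(t)\|\le3W(t)$. Consider the angular momentum
\[
M=\|\varphi\wedge\varphi'\|=\big(\|\varphi\|^2\|\varphi'\|^2-(\varphi,\varphi')^2\big)^{1/2},
\]
which is continuous on $K$ and equals $r^2\theta$ on $O\cap K$. Put $M_0=M(\tau)$. Since $(\varphi\wedge\varphi')'=\varphi\wedge F$, we get
\[
|M(t)-M_0|\le\int_\tau^tr\|F\|\ds\le\mu(t):=3t\,r(t)W(t)\le\beta(t)r(t)^2.
\]
Where $\mu\ge M_0/2$, this gives $M\le3\mu$ and hence $\theta\le3\beta$.

As $\mu$ is nondecreasing, the remaining points of $(\tau,b)$ form an interval $(\tau,\tau_1)$. If it is nonempty, then $M_0>0$, $r_0:=r(\tau)>0$, and $M_0/2\le M\le3M_0/2$ on it. There $r''\ge M^2/r^3\ge M_0^2/(4r^3)$. We multiply by $r'\ge0$ and integrate to obtain
\[
r'\ge\frac{M_0}{2}\big(r_0^{-2}-r^{-2}\big)^{1/2}.
\]
Consequently,
\[
\int_\tau^{\tau_1}\theta\dt\le\frac{3M_0}{2}\int_\tau^{\tau_1}\frac{\dt}{r^2}
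\le3\int_{r_0}^\infty\frac{\mathrm d\rho}{\rho^2(r_0^{-2}-\rho^{-2})^{1/2}}=\frac{3\pi}{2}.
\]
Altogether $\int_0^b\theta\dt\le\frac{7\pi}{2}+1+3\int_0^b\beta\dt$. The lemma follows from \eqref{E:beta} and $\frac{7\pi}2+1<12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:ODE}]
The set $E=\{t\in K_0:\|u(t)\|\le\gamma(t)\}$ has full measure. Going from left to right, we divide $K_0$ into finitely many intervals $K=[a,b]$ such that
\[
\int_K(\|F'\|+|\gamma'|)\dt\le\frac{\gamma_K}{8},\qquad\gamma_K:=\gamma(a),
\]
with equality for all of them except possibly the last. Then $\gamma\le2\gamma_K$ on $K$, and
\begin{equation}\label{E:sumgamma}
\sum_K\gamma_K\le\|\gamma\|_{L^\infty(K_0)}+8\int_{K_0}(\|F'\|+|\gamma'|)\dt.
\end{equation}
We show that, with an absolute constant $C$,
\begin{equation}\label{E:local}
V(u;E\cap K)\le C\big(\gamma_K+|K|^{1/2}\|F'\|_{L^2(K;H)}\big).
\end{equation}

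\emph{Case I: $\|F(a)\|\ge\gamma_K/2$.} Then $\|F\|\ge3\gamma_K/8$ on $K$. By \eqref{E:length} and Lemma \ref{L:Crofton}, $\Theta(u;K)\le2\pi+1$. In view of \eqref{E:polar}, it remains to bound the variation of $d=\gamma-\|u\|$. Put $h=(\gamma-\|F\|)^+$. We have $d=0$ on $O$ and $d=h$ on $Z\cap E$.

Consider a component of $O$ lying between two points of $Z\cap K$. It contains a maximum point of $r$, and $h$ vanishes at that point by \eqref{E:radial}. In a sum defining $V(d;E\cap K)$, we move all nodes in the component to that point. This preserves the weak order of the nodes and the values of $d$. After doing so for all such components, we have $d=h$ at every node in the convex hull of $Z\cap K$, while $d=0$ outside this hull. Thus
\[
V(d;E\cap K)\le V(h;K)+2\max_K\gamma\le5\gamma_K,
\]
and \eqref{E:local} follows.

\emph{Case II: $\|F(a)\|<\gamma_K/2$.} Lemma \ref{L:small} applies with $c=3\gamma_K/8$. So $K$ is the union of at most three intervals. On $Z\cap K$ we have $u=F$, and on the others $\|u'\|\le|\gamma'|+2\gamma_K\theta$. Each of the at most two transitions contributes at most $4\gamma_K$. This gives \eqref{E:local}.

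Finally, we sum \eqref{E:local} over $K$. The transition between adjacent intervals $K$ and $K'$ contributes at most $2\gamma_K+2\gamma_{K'}$. The Cauchy--Schwarz inequality and \eqref{E:sumgamma} yield \eqref{E:ODE}.
\end{proof}

\subsection{Controls acting on the whole domain}

We return to $H=L^2(\Omega)$.

\begin{theorem}\label{T:BV}
Let Assumptions \ref{A1} and \ref{A2} hold and let $\omega=\Omega$. There is a constant $C$ such that, for every $T\in[1,\infty]$ and every stationary control $u$ of \PbT,
\begin{equation}\label{E:BV}
\Var(u;(0,T))+\|u\|_{L^1(0,T;H^1(\Omega))}+\|y_u\|_{L^2(0,T;X_3)}\le C.
\end{equation}
\end{theorem}

\begin{proof}
The last two terms are bounded in Lemma \ref{LA:space}. Let $\varphi$ be the adjoint state and put $F=\varphi''+u$. By Lemma \ref{LA:time}, $F$ is locally absolutely continuous and $\|F'\|_{\cL^2(0,T;H)}\le C$. By \eqref{E:feedback}, Theorem \ref{T:ODE} applies on each interval $[j,j+1]\cap[0,T]$. The transition at an integer $j$ contributes at most $2\|\gamma\|_{L^\infty(j-1,j+1)}$. Summing over $j$, we obtain
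\[
\Var(u;(0,T))\le C\big(\|\gamma\|_{\cL^\infty(0,\infty;\mathbb R)}+\|\gamma'\|_{L^1(0,\infty)}+\|F'\|_{\cL^2(0,T;H)}\big).\qedhere
\]
\end{proof}

In particular, after modification on a null set, $u$ has one-sided limits in $L^2(\Omega)$ at every time, and the sizes of its jumps are summable over the whole time axis.

\subsection{Controls acting on a subdomain}

The next theorem shows that $\Omega$ is the only Lipschitz control region for which Theorem \ref{T:BV} holds.

\begin{theorem}\label{T:conc}
Let $\Omega$ and $A$ satisfy Assumption \ref{A1}, and let $\omega\subsetneq\Omega$ be a nonempty open set with Lipschitz boundary. Let $f=0$, $y_0=0$, and $y_d=0$. Let $\gamma$ satisfy Assumption \ref{A2} and be of class $C^\infty$ on $[1,2]$. Then there is $g\in C^\infty(\mathbb R;X_2)$, supported in $[1,2]$, for which the unique solution $\bar u$ of \Pb{} has the following properties.
\begin{enumerate}
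\item[(i)] $\|\bar u(t)\|_{L^2(\omega)}=\gamma(t)$ for $1<t<2$, but $\bar u(t)\to0$ in $L^2_{\rm loc}(\omega)$ as $t\uparrow2$.
\item[(ii)] $\bar u\notin L^1(1,2;L^q(\omega))$ for every $q>2$.
\item[(iii)] $\Var(\bar u;(1,2))=\infty$, and $\bar u\notin H^s(1,2;L^2(\omega))$ for every $s>0$.
\end{enumerate}
\end{theorem}

The construction uses a family of elliptic boundary layers. For $k\ge1$ let $\Phi_k\in X_4$ solve
\begin{equation}\label{E:layer}
A^2\Phi_k+k\chi_\omega\Phi_k=1,
\end{equation}
and put $v_k=k\chi_\omega\Phi_k$, $m_k=\|v_k\|$, $U_k=v_k/m_k$, and $D=k\,\mathrm d/\mathrm dk$.

\begin{lemma}\label{L:layer}
Let $\omega$ be as in Theorem \ref{T:conc}. With positive constants independent of $k\ge1$, we have $m_k\ge ck^{1/16}$ and
\begin{gather}
\|U_k\|_{L^\infty(\omega)}\le Ck^{1/2},\qquad\|U_k\|_{L^1(\omega)}\le Ck^{-1/32},\label{E:U}\\
|D^j(1/m_k)|+\|D^j(\Phi_k/m_k)\|_{X_2}\le C_jk^{-1/16}\qquad(j\ge0).\label{E:D}
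\end{gather}
Moreover, $U_k\to0$ in $L^2_{\rm loc}(\omega)$ as $k\to\infty$.
\end{lemma}

\begin{proof}
Put $\delta=k^{-1/8}$. Choose $\zeta\in C_c^\infty(\omega)$ with $0\le\zeta\le1$ and $|\nabla^j\zeta|\le C_j\delta^{-j}$, such that $\zeta=1$ at the points of $\omega$ whose distance from $\partial\omega$ is at least $\delta$. Since $\omega$ is Lipschitz, $|\omega\cap\{\zeta<1\}|\le C\delta$ and $|\Omega\setminus\omega|>0$.

The function $\psi=A^{-2}\chi_\omega\in H^4(\Omega)$ is bounded, and it is positive in $\Omega$ by the strong maximum principle. From \eqref{E:layer} we get
\[
\int_\omega\Phi_k\dx=(A^2\Phi_k,\psi)=(\Phi_k,A^2(\zeta\psi))+(1-v_k,(1-\zeta)\psi).
\]
Because $\|\Phi_k\|_{L^2(\omega)}=m_k/k$, it follows that
\[
0<\int_{\Omega\setminus\omega}\psi\dx\le Cm_k\big(\delta^{-4}k^{-1}+\delta^{1/2}\big)\le Cm_kk^{-1/16}.
\]
This is the lower bound for $m_k$.

Now \eqref{E:layer} gives $\|\Phi_k\|_{H^4(\Omega)}\le Cm_k$, so $\|U_k\|_{H^4(\omega)}\le Ck$. Since $\|U_k\|=1$, interpolation on $\omega$ yields $\|U_k\|_{H^j(\omega)}\le Ck^{j/4}$ for $j=1,2$. This implies the first estimate in \eqref{E:U}. In $\omega$ we have $k^{-1}A^2U_k+U_k=1/m_k$. Testing with $\zeta U_k$ and dropping the term $k^{-1}\int_\omega\zeta(AU_k)^2\dx$, we find
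\[
\int_\omega\zeta U_k^2\dx\le\frac{C}{m_k}+\frac Ck\|U_k\|_{H^2(\omega)}\big(\delta^{-1}\|U_k\|_{H^1(\omega)}+\delta^{-2}\big)\le Ck^{-1/16}.
\]
This proves the local convergence. It also gives $\|U_k\|_{L^1(\omega)}\le C(k^{-1/32}+\delta^{1/2})\le Ck^{-1/32}$.

To prove \eqref{E:D}, give $X_2$ the inner product $b_k(v,w)=(Av,Aw)+k(\chi_\omega v,w)$. The operator $L_k=(A^2+k\chi_\omega)^{-1}k\chi_\omega$ is a contraction for $b_k$, and
\[
D\Phi_k=-L_k\Phi_k,\qquad DL_k=L_k-L_k^2.
\]
So $D^j\Phi_k$ is a fixed polynomial in $L_k$ applied to $\Phi_k$. The identity $b_k(\Phi_k,\Phi_k)=(1,\Phi_k)$ shows that $b_k(\Phi_k,\Phi_k)\le C$. Hence $\|D^j\Phi_k\|_{X_2}\le C_j$.

Next, $B_k=(I+k\chi_\omega A^{-2}\chi_\omega)^{-1}$ is a contraction in $L^2(\omega)$, and $v_k=kB_k\chi_\omega A^{-2}1$. We have $Dv_k=B_kv_k$ and $DB_k=B_k^2-B_k$. Thus $\|D^jv_k\|\le C_jm_k$, and therefore $|D^j(m_k^2)|\le C_jm_k^2$ and $|D^j(1/m_k)|\le C_j/m_k$. Leibniz's rule gives \eqref{E:D}.
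\end{proof}

\begin{proof}[Proof of Theorem \ref{T:conc}]
For $1<t<2$ define $k=k(t)$ by
\[
\log k(t)=\exp\big(e^{\sigma(t)}\big),\qquad\sigma(t)=\frac1{(t-1)(2-t)},
\]
and set
\[
\bar\varphi=-\gamma\frac{\Phi_k}{m_k},\qquad\bar u=\gamma U_k,\qquad\bar y=-\bar\varphi'+A\bar\varphi,\qquad g=-\bar\varphi''-\frac{\gamma}{m_k}.
\]
We extend these four functions by zero outside $(1,2)$. Each time derivative of $\log k$ is bounded by a multiple of $(\log k)^2$. By \eqref{E:D}, all time derivatives of $\bar\varphi$ and $g$ tend to zero in $X_2$ as $t\downarrow1$ and as $t\uparrow2$. Hence $\bar\varphi,g\in C^\infty(\mathbb R;X_2)$, and Assumption \ref{A2} holds.

By \eqref{E:layer} we have $A^2\bar\varphi=\bar u\chi_\omega-\gamma/m_k$ on $(1,2)$. Therefore $\bar y\in C^\infty(\mathbb R;H)\cap L^\infty(\mathbb R;X_2)$ and
\[
\bar y'+A\bar y=-\bar\varphi''+A^2\bar\varphi=g+\bar u\chi_\omega.
\]
Relations \eqref{E:adj} and \eqref{E:feedback} hold by construction. So $\bar u$ is stationary, and it is the unique solution of \Pb.

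Assertion (i) follows from Lemma \ref{L:layer}. For $q>2$, H\"older's inequality, $\|U_k\|=1$, and \eqref{E:U} give $\|U_k\|_{L^q(\omega)}\ge ck^\alpha$ for some $\alpha>0$. As $k(t)^\alpha$ is not integrable, (ii) follows.

To prove (iii), let $h>0$ be small and let $2-1/\log(4/h)<t<2-h$. Then $e^{\sigma(t)}\ge4/h$, and $\sigma'\ge1$ on $(t,2)$. Hence $e^{\sigma(t+h)}-e^{\sigma(t)}\ge4>\log32$, which means that $k(t+h)\ge k(t)^{32}$. By \eqref{E:U},
\[
|(U_{k(t)},U_{k(t+h)})|\le Ck(t)^{-1/2}\le\tfrac12.
\]
It follows that
\[
\int_1^{2-h}\|\bar u(t+h)-\bar u(t)\|_{L^2(\omega)}^2\dt\ge\frac{c}{|\log h|}.
\]
The left-hand side is $O(h)$ for a function of bounded variation, and $O(h^{2s})$ for a function in $H^s$ with $0<s<1$. This proves (iii).
\end{proof}

\section{Approximation by finite horizon problems}\label{S4}

The bound in Theorem \ref{T:BV} does not depend on the horizon. This allows us to estimate controls in terms of states.

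\begin{theorem}\label{T:rate}
Let Assumptions \ref{A1} and \ref{A2} hold and let $\omega=\Omega$. There is a constant $C$ such that
\begin{equation}\label{E:rate}
\|u_T-\bar u\|_{L^2(Q_S)}\le C\|y_{u_T}-y_{\bar u}\|_{L^2(Q_S)}^{1/3}
\end{equation}
whenever $1\le S\le T<\infty$, $\bar u$ is stationary for \Pb, and $u_T$ is stationary for \PbT.
\end{theorem}

\begin{proof}
Put $v=u_T-\bar u$, $z=y_{u_T}-y_{\bar u}$, and $\varepsilon=\|z\|_{L^2(Q_S)}$. We may assume $0<\varepsilon<1$, because $\|v\|_{L^2(Q_S)}\le2\|\gamma\|_{L^2(0,\infty)}$ and $z=0$ implies $v=0$. The state equations give $v=z'+h$ with $h=Az+f(y_{u_T})-f(y_{\bar u})$. By \eqref{E:interp}, \eqref{E:bound}, and \eqref{E:BV},
\[
\|h\|_{L^2(Q_S)}\le\varepsilon^{1/3}\|z\|_{L^2(0,S;X_3)}^{2/3}+C\varepsilon\le C\varepsilon^{1/3}.
\]

Divide $(0,S)$ into intervals $K$ of equal length $\tau\in[\varepsilon^{2/3}/2,\varepsilon^{2/3}]$. On each $K$ let $\rho_K$ be the symmetric hat function with integral one, and put
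\[
v_K=\int_K\rho_Kv\dt=\int_K(\rho_Kh-\rho_K'z)\dt.
\]
Then $\|v(t)-v_K\|\le\Var(v;K)$ for almost all $t\in K$, and
\[
\tau\|v_K\|^2\le C\int_K\big(\|h\|^2+\tau^{-2}\|z\|^2\big)\dt.
\]
Summing over $K$ and using \eqref{E:BV} once more, we obtain
\[
\|v\|_{L^2(Q_S)}^2\le C\big(\tau\Var(v;(0,S))^2+\varepsilon^{2/3}+\tau^{-2}\varepsilon^2\big)\le C\varepsilon^{2/3}.\qedhere
\]
\end{proof}

Let $\bar u$ be a local solution of \Pb{} satisfying the second-order sufficient condition \cite[(3.8)]{CJ}. It is proved in \cite[Section 4]{CJ} that there are local solutions $u_T$ of \PbT{} such that, for all large $T$,
\[
\|y_{u_T}-y_{\bar u}\|_{L^2(Q_T)}\le C\epsilon_T,\qquad
\epsilon_T:=\|y_{u_T}(T)\|+\|g\|_{L^2(T,\infty;H)}+\|y_d\|_{L^2(T,\infty;H)}.
\]
Theorem \ref{T:rate} with $S=T$ gives the corresponding estimate for the controls.

\begin{corollary}
Under the hypotheses of Theorem \ref{T:rate}, let $\bar u$ satisfy the second-order sufficient condition and let $u_T$ be the local solutions just described. Then $\|u_T-\bar u\|_{L^2(Q_T)}\le C\epsilon_T^{1/3}$ for all large $T$.
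\end{corollary}

\begin{example}
The exponent in \eqref{E:rate} cannot be increased. Let $|\Omega|=1$, $A=-\Delta+1$, $f=0$, $g=0$, and $y_0=0$. All functions below are independent of $x$. Let $\gamma>0$ be smooth, with $\gamma=1$ on $[0,2]$ and $\gamma(t)=e^{-t}$ for $t\ge3$. Put $\bar u=\gamma\chi_{(1,\infty)}$. Its state $\bar y$ vanishes on $[0,1]$ and equals $1-e^{1-t}$ on $[1,2]$.

Let $\bar\varphi=0$ on $[0,1]$ and $\bar\varphi(t)=1-\cosh(t-1)$ on $[1,2]$. Continue it as a smooth negative function on $(1,\infty)$ which equals $-e^{-t}$ for $t\ge3$. Then $y_d=\bar y+\bar\varphi'-\bar\varphi$ vanishes on $[0,2]$ and satisfies Assumption \ref{A2}, and $\bar u$ solves \Pb. For $1<T\le2$ the solution of \PbT{} is $u_T=0$. Thus
\[
\|u_T-\bar u\|_{L^2(Q_T)}=(T-1)^{1/2},\qquad\|y_{u_T}-\bar y\|_{L^2(Q_T)}\le(T-1)^{3/2},
\]
and we let $T\downarrow1$.
\end{example}

\appendix
\section{Estimates for the state and adjoint equations}\label{SA}

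Here $\omega=\Omega$, $T\in[1,\infty]$, and $u$ is a stationary control of \PbT{} with state $y$ and adjoint state $\varphi$. All constants are independent of $T$ and $u$.

To avoid boundary terms at $t=0$, we extend the equations to $I=(-\infty,T)$. Let $y_1=g(0)-Ay_0-f(y_0)\in X_2$. Choose $\eta_0\in C^\infty(\mathbb R)$ equal to $1$ near $0$ and to $0$ on $(-\infty,-1]$. For $t<0$ set
\begin{gather*}
y(t)=\eta_0(t)(y_0+te^{tA}y_1),\qquad y_d(t)=\eta_0(t)\big(3y_d(-t)-2y_d(-2t)\big),\\
u=0,\qquad\gamma=0,\qquad g=y'+Ay+f(y).
\end{gather*}
For $t<0$ the functions $y$, $y'$, and $y''$ are bounded in $X_4$, $X_2$, and $H$, respectively. The functions $g$, $y_d$, and $y_d'$ are continuous in $H$ at $t=0$. So $g$ and $y_d$ have on $\mathbb R$ the regularity of Assumption \ref{A2}. We continue $\varphi$ by solving \eqref{E:adj} backwards.

Put $r=\|\varphi\|$ and $O=\{t\in I:r(t)>0\}$. Let $k=\gamma/r$ on $O$ and $k=0$ elsewhere. Then $k\ge0$ is locally bounded on $O$, and $u=-k\varphi$ almost everywhere on $O$.

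We write $v\in\cL(X)$ if $\|v\|_{\cL^p(I;X)}\le C_p$ for every $p<\infty$. By H\"older's inequality, products of functions in $\cL(\mathbb R)$ belong to $\cL(\mathbb R)$. Define
\[
S_+h(t)=\int_{-\infty}^te^{-(t-s)A}h(s)\ds,\qquad S_-h(t)=\int_t^Te^{-(s-t)A}h(s)\ds.
\]
By de Simon's theorem \cite{dS}, the generator of an analytic semigroup on a Hilbert space has maximal $L^p$-regularity on bounded intervals for $1<p<\infty$. We apply this to $h\chi_{(j,j+1)}$ on $(j-1,j+2)\cap I$. On the rest of $I$ we use $\|Ae^{-tA}\|\le Ce^{-\lambda_1t}$ for $t\ge1$. Summing over $j$ gives
\begin{equation}\label{E:MR}
h\in\cL(X_s)\quad\Longrightarrow\quad S_\pm h\in\cL(X_{s+2}),\quad(S_\pm h)'\in\cL(X_s).
\end{equation}

We shall also use the following fact.
\begin{enumerate}
\item[(G)] Let $v$ be a continuous $H$-valued function on a compact interval $K\subset\bar I$. Suppose that $v$ vanishes outside $O$ and is locally absolutely continuous on $O\cap K$, with $v'$ integrable on $O\cap K$. Then $v$ is absolutely continuous on $K$, with derivative $v'\chi_O$.
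\end{enumerate}
Indeed, $\|v(t)-v(s)\|\le\int_{(s,t)\cap O}\|v'\|$, as one sees by using the first and last points of $[s,t]\setminus O$ when this set is nonempty.

\begin{lemma}\label{LA:basic}
We have
\begin{equation}\label{E:basic}
\varphi\in\cL(X_4),\qquad y,\ \varphi',\ \sqrt k\,\varphi,\ \varphi u\in\cL(X_2),\qquad y',\ \varphi''\in\cL(H).
\end{equation}
Moreover,
\begin{equation}\label{E:second}
-\varphi''+A^2\varphi=u+R,\qquad R:=g-f(y)-(\partial_t+A)\big(y_d+f'(y)\varphi\big)=G+N,
\end{equation}
where, with $a(\xi,\zeta)=\sum a_{ij}\xi_i\zeta_j$,
\begin{align*}
G&=g-f(y)-y_d'-Ay_d-f'(y)(\varphi'+A\varphi)-f''(y)\varphi\,(g-f(y))-f''(y)\varphi u,\\
N&=f'''(y)\varphi\,a(\nabla y,\nabla y)+2f''(y)\,a(\nabla y,\nabla\varphi)+a_0f''(y)\,y\varphi.
\end{align*}
We have $G\in\cL(X_2)$, and $N:\bar I\to H$ is continuous and vanishes outside $O$.
\end{lemma}

\begin{proof}
Since $f$ is monotone, the energy inequalities give
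\[
\|y(t)\|\le\int_{-\infty}^te^{-\lambda_1(t-s)}\|u+g\|\ds,\qquad\|\varphi(t)\|\le\int_t^Te^{-\lambda_1(s-t)}\|y-y_d\|\ds.
\]
Thus $y,\varphi\in\cL(H)$. We have $y=S_+(u+g-f(y))$ and $\varphi=S_-(y-y_d-f'(y)\varphi)$, and $y$ is bounded by \eqref{E:bound}. So \eqref{E:MR} gives $y,\varphi\in\cL(X_2)$ and $y'\in\cL(H)$. By \eqref{E:comp} we now have $f'(y)\varphi\in\cL(X_2)$. A second use of \eqref{E:MR} gives $\varphi\in\cL(X_4)$ and $\varphi'\in\cL(X_2)$. Differentiating \eqref{E:adj} in time, we get $\varphi''\in\cL(H)$.

Although $k$ may be unbounded, \eqref{E:interp} yields
\[
k\|\varphi\|_{X_2}^2\le kr\|\varphi\|_{X_4}\le\gamma\|\varphi\|_{X_4}\le(\gamma+\|\varphi\|_{X_4})^2.
\]
Hence $\sqrt k\,\varphi\in\cL(X_2)$ and $\varphi u=-k\varphi^2\in\cL(X_2)$. This proves \eqref{E:basic}.

Applying $\partial_t+A$ to the identity
\begin{equation}\label{E:ysplit}
y=(-\varphi'+A\varphi)+\big(y_d+f'(y)\varphi\big)
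\end{equation}
gives the equation in \eqref{E:second}. The decomposition $R=G+N$ follows from the state equation and
\begin{align*}
(\partial_t+A)(f'(y)\varphi)={}&f'(y)(\varphi'+A\varphi)+f''(y)\varphi\,(y'+Ay-a_0y)\\
&-f'''(y)\varphi\,a(\nabla y,\nabla y)-2f''(y)\,a(\nabla y,\nabla\varphi).
\end{align*}
Since $X_2$ is an algebra, \eqref{E:comp} and \eqref{E:basic} give $G\in\cL(X_2)$. Finally, \eqref{E:basic} and the trace theorem give $\varphi\in C(\bar I;X_3)$ and $y\in C(\bar I;H^{7/4}(\Omega))$. As $H^{7/4}(\Omega)\subset W^{1,4}(\Omega)$, the function $N$ is continuous in $H$. It vanishes whenever $\varphi(t)=0$.
\end{proof}

\begin{lemma}\label{LA:space}
We have $y\in\cL(X_3)$ and $\|u\|_{L^1(I;X_1)}\le C$.
\end{lemma}

\begin{proof}
A subscript $i$ denotes the coefficient with respect to $e_i$. We first prove that
\begin{equation}\label{E:mode}
|\varphi_i'(t)|+\lambda_i|\varphi_i(t)|\le\int_Ie^{-\lambda_i|t-s|}|R_i(s)|\ds\quad\text{for a.a. }t\in I.
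\end{equation}
Let $(t_1,t_2)$ be a component of $\{\varphi_i>0\}$. There $u_i=-k\varphi_i\le0$. By \eqref{E:second}, the functions $p_\pm=\lambda_i\varphi_i\pm\varphi_i'$ satisfy
\[
\mp p_\pm'+\lambda_ip_\pm=-\varphi_i''+\lambda_i^2\varphi_i\le|R_i|\quad\text{on }(t_1,t_2).
\]
At finite endpoints $\varphi_i$ vanishes, so $p_-(t_1)\le0$ and $p_+(t_2)\le0$. Near infinite endpoints $p_\pm$ are bounded, by \eqref{E:basic}. We integrate the inequality for $p_-$ from $t_1$ and the one for $p_+$ from $t_2$. This gives \eqref{E:mode} on $(t_1,t_2)$. The set $\{\varphi_i<0\}$ is treated in the same way, and $\varphi_i'=0$ almost everywhere on $\{\varphi_i=0\}$.

Suppose that $R\in\cL(X_s)$ for some $s\in[0,1]$. The function $\tilde R=\sum_i|R_i|e_i$ has the same $X_s$-norm as $R$. The right-hand side of \eqref{E:mode} is the $i$th coefficient of $(S_++S_-)\tilde R$. So \eqref{E:MR} gives $\varphi',A\varphi\in\cL(X_{s+2})$. It also gives
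\[
y_d+f'(y)\varphi=S_+(g-f(y)-R)\in\cL(X_{s+2}).
\]
By \eqref{E:ysplit}, we have shown that
\begin{equation}\label{E:boot}
R\in\cL(X_s)\quad\Longrightarrow\quad\varphi\in\cL(X_{s+4}),\quad y\in\cL(X_{s+2})\qquad(0\le s\le1).
\end{equation}

We apply this twice. Since $X_4\subset W^{2,\infty}(\Omega)$, we have pointwise
\[
|N|+|\nabla N|\le C\|\varphi\|_{X_4}\big(1+|\nabla y|^3+|\nabla^2y|+|\nabla y||\nabla^2y|\big).
\]
We know that $\nabla y\in\cL(L^6(\Omega))$ and $\nabla^2y\in\cL(L^2(\Omega))$. Therefore $N\in\cL(W^{1,3/2}(\Omega))\subset\cL(X_{1/2})$. By \eqref{E:boot}, $y\in\cL(X_{5/2})\subset\cL(W^{2,3}(\Omega))$. The pointwise estimate now gives $N\in\cL(X_1)$. Using \eqref{E:boot} with $s=1$, we obtain $y\in\cL(X_3)$ and
\[
F:=\varphi''+u=A^2\varphi-R\in\cL(X_1).
\]

It remains to estimate $u$. On $O$ we have $\varphi''=F+k\varphi$, so $\varphi\in W^{2,2}_{\rm loc}(O;X_1)$. The function $q=\|\varphi\|_{X_1}$ satisfies there
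\[
q''\ge\frac{(\varphi'',\varphi)_{X_1}}{q}\ge kq-\|F\|_{X_1}=\|u\|_{X_1}-\|F\|_{X_1}.
\]
It tends to zero at both ends, finite or not, of each component of $O$. Hence $q'\ge0$ at points arbitrarily close to the left end, and $q'\le0$ at points arbitrarily close to the right end. Integrating between such points gives $\int_O\|u\|_{X_1}\dt\le\int_O\|F\|_{X_1}\dt$. Almost everywhere outside $O$ we have $u=F$. This completes the proof.
\end{proof}

\begin{lemma}\label{LA:time}
The function $F=\varphi''+u=A^2\varphi-G-N$ is absolutely continuous on the compact subintervals of $[0,T]\cap\mathbb R$, and $\|F'\|_{\cL^2(0,T;H)}\le C$.
\end{lemma}

\begin{proof}
We treat the three terms separately.

\emph{Step 1: the term $N$.} On $O$ we have $y'=-k\varphi+\xi$, where $\xi=g-f(y)-Ay\in\cL(X_1)$ by Lemma \ref{LA:space}. So $y'\in L^p_{\rm loc}(O;X_1)$ for all finite $p$, and the chain rule applies to $N$ on $O$. Since $X_3\subset W^{1,\infty}(\Omega)$, it gives
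\[
|N'|\le C(1+\|y\|_{X_3})^2\Big[(|\varphi|+|\nabla\varphi|)(|y'|+|\nabla y'|)+|\varphi'|+|\nabla\varphi'|\Big].
\]
Inserting the expression for $y'$ and using $X_2\subset W^{1,4}(\Omega)$, we obtain
\[
\|N'\|\le C(1+\|y\|_{X_3})^2\Big[k\|\varphi\|_{X_2}^2+\|\varphi\|_{X_3}\|\xi\|_{X_1}+\|\varphi'\|_{X_1}\Big]\quad\text{on }O.
\]
Also $\|N\|\le C(1+\|y\|_{X_3})^2\|\varphi\|_{X_2}$. By \eqref{E:basic} and (G),
\begin{equation}\label{E:N}
N'\in\cL(H),\qquad\sqrt k\,N\in\cL(H).
\end{equation}

\emph{Step 2: the term $A^2\varphi$.} The function $N$ need not satisfy the Neumann condition, so we include it in the test function. Fix $i$ and put $w=\lambda_i^2\varphi_i-N_i$. Then $w$ is locally of class $H^1$ on $\bar I$ and vanishes outside $O$, in particular at $T$ if $T<\infty$. Equation \eqref{E:second} reads
\[
-\varphi_i''+w=u_i+G_i.
\]
Given $j\in\mathbb Z$, choose $\eta\in C_c^\infty(j-1,j+2)$ with $\eta=1$ on $(j,j+1)$, $0\le\eta\le1$, and $|\eta'|\le2$. We multiply the equation by $\lambda_i^2\eta^2w$ and integrate by parts:
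\[
\int_I\lambda_i^2\big(\eta^2\varphi_i'w'+2\eta\eta'\varphi_i'w+\eta^2w^2\big)\dt=\int_I\lambda_i^2\eta^2w(u_i+G_i)\dt.
\]
Almost everywhere on $I$ we have
\[
\lambda_i^2\varphi_i'w'\ge\tfrac12\lambda_i^4(\varphi_i')^2-\tfrac12(N_i')^2,\qquad\lambda_i^2wu_i=-kw(w+N_i)\le\tfrac14kN_i^2.
\]
We apply Young's inequality to the terms containing $\eta'$ and $G_i$, and absorb their $w$-parts in $\lambda_i^2\eta^2w^2$. Summing over $i$ gives
\[
\int_{I\cap(j,j+1)}\|A^2\varphi'\|^2\dt\le C\int_{I\cap(j-1,j+2)}\big(\|N'\|^2+k\|N\|^2+\|AG\|^2+\|A\varphi'\|^2\big)\dt.
\]
Now take square roots and sum over $j$. By Lemma \ref{LA:basic} and \eqref{E:N}, we get $\|A^2\varphi'\|_{\cL^2(I;H)}\le C$. In particular, $\sup_I\|\varphi\|_{X_4}\le C$.

\emph{Step 3: the term $G$.} By \eqref{E:basic}, Assumption \ref{A2}, and $X_2\subset L^\infty(\Omega)$, every term of $G$ except the last has its time derivative in $\cL(H)$. Also $f'''(y)y'\varphi u\in\cL(H)$. So it suffices to bound $(\varphi u)'$ in $\cL^2(0,T;H)$.

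Agmon's inequality, \eqref{E:interp}, and Step 2 give
\[
\|\varphi\|_{L^\infty(\Omega)}\le C\|\varphi\|_{X_1}^{1/2}\|\varphi\|_{X_2}^{1/2}\le Cr^{5/8}\|\varphi\|_{X_4}^{3/8}\le Cr^{5/8}.
\]
For $t\ge0$ the function $\varphi u$ equals $-\gamma\varphi^2/r$ on $O$ and zero elsewhere. It is therefore continuous in $H$. On $O\cap(0,T)$ we have
\begin{equation}\label{E:phiu}
\|(\varphi u)'\|\le\Big(|\gamma'|+3\gamma\frac{\|\varphi'\|}{r}\Big)\|\varphi\|_{L^\infty(\Omega)}\le C\big(|\gamma'|+\gamma\,r^{-3/8}\|\varphi'\|\big).
\end{equation}
For $\varepsilon>0$, differentiation and the Cauchy--Schwarz inequality show that
\[
\frac{\mathrm d}{\mathrm dt}\,\frac{(\varphi,\varphi')}{(r^2+\varepsilon)^{3/8}}\ge\frac{\|\varphi'\|^2}{4(r^2+\varepsilon)^{3/8}}-r^{1/4}\|\varphi''\|.
\]
By \eqref{E:basic}, $r$ and $\|\varphi'\|$ are bounded and $\varphi''\in\cL(H)$. Integrating and letting $\varepsilon\to0$, we find
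\[
\int_{O\cap(j,j+1)}r^{-3/4}\|\varphi'\|^2\dt\le C\qquad\text{for all }j.
\]
By \eqref{E:phiu} and (G), the norm of $(\varphi u)'$ in $L^2((j,j+1)\cap(0,T);H)$ is at most $C\|\gamma\|_{W^{1,\infty}(j,j+1)}$ for $j\ge0$. These numbers are summable by Assumption \ref{A2}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AB} A.~A. Agrachev and C.~Biolo, \emph{Switching in time-optimal problem with control in a ball}, SIAM J. Control Optim., 56 (2018), pp.~183--200.

\bibitem{ASUW} J.~Andersson, H.~Shahgholian, N.~N. Uraltseva, and G.~S. Weiss, \emph{Equilibrium points of a singular cooperative system with free boundary}, Adv. Math., 280 (2015), pp.~743--771.

\bibitem{BK} H.~Brezis and D.~Kinderlehrer, \emph{The smoothness of solutions to nonlinear variational inequalities}, Indiana Univ. Math. J., 23 (1974), pp.~831--844.

\bibitem{CGPT} M.~Caponigro, R.~Ghezzi, B.~Piccoli, and E.~Tr\'elat, \emph{Regularization of chattering phenomena via bounded variation controls}, IEEE Trans. Automat. Control, 63 (2018), pp.~2046--2060.

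\bibitem{CJ} E.~Casas and N.~Jork, \emph{Second-order conditions for infinite-horizon semilinear parabolic control problems without Tikhonov regularization}, arXiv:2603.18745, 2026.

\bibitem{CK22} E.~Casas and K.~Kunisch, \emph{Infinite horizon optimal control problems for a class of semilinear parabolic equations}, SIAM J. Control Optim., 60 (2022), pp.~2070--2094.

\bibitem{CK23} E.~Casas and K.~Kunisch, \emph{Infinite horizon optimal control for a general class of semilinear parabolic equations}, Appl. Math. Optim., 88 (2023), Paper No.~47.

\bibitem{CK26} E.~Casas and K.~Kunisch, \emph{Infinite horizon optimal control problems with discount factors}, arXiv:2604.21577, 2026.

\bibitem{dS} L.~de Simon, \emph{Un'applicazione della teoria degli integrali singolari allo studio delle equazioni differenziali lineari astratte del primo ordine}, Rend. Sem. Mat. Univ. Padova, 34 (1964), pp.~205--223.

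\bibitem{DJV} A.~Dom\'inguez Corella, N.~Jork, and V.~M. Veliov, \emph{On the solution stability of parabolic optimal control problems}, Comput. Optim. Appl., 86 (2023), pp.~1035--1079.

\bibitem{Go} T.~N.~T. Goodman, \emph{Total positivity and the shape of curves}, in Total Positivity and Its Applications, Kluwer, Dordrecht, 1996, pp.~157--186.

\bibitem{GM} M.~D. Gunzburger and S.~Manservisi, \emph{The velocity tracking problem for Navier--Stokes flows with bounded distributed controls}, SIAM J. Control Optim., 37 (1999), pp.~1913--1945.

\bibitem{Kh} H.~Khanh, \emph{Regularity of Lagrange multipliers and second-order optimality conditions for infinite-horizon parabolic optimal control problems with mixed pointwise constraints}, arXiv:2612.34185, 2026.

\bibitem{Mi} J.~W. Milnor, \emph{On the total curvature of knots}, Ann. of Math. (2), 52 (1950), pp.~248--257.

\bibitem{ZB} M.~I. Zelikin and V.~F. Borisov, \emph{Theory of Chattering Control}, Birkh\"auser, Boston, 1994.

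\end{thebibliography}
\end{document}
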